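\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\NN}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\Sp}{\mathbb S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Op}{Op}

\title{\bf Spurious Koopman Spectra of Polynomial Resolvent-Type EDMD\\
for Elliptic Diffusions Stopped on a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

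\begin{document}
\maketitle

\begin{abstract}
Resolvent-type extended dynamic mode decomposition (RT-EDMD) learns the Koopman generator of a stochastic differential equation from paths that are stopped on leaving a region. We ask what happens to its eigenvalues as the dictionary grows. We consider a smooth uniformly elliptic diffusion in a ball of dimension $d\ge2$, uniformly sampled initial states, polynomials of degree at most $N$, and the large-data limit. Besides the true spectrum, the limit $N\to\infty$ involves the spectra of explicit trace-class matrices that depend only on the anisotropy of the noise on the boundary. We prove an enclosure and a trace formula in every dimension. For $d=2$ we find every limit point other than $0$ and $1$, with its multiplicity. The true operator is a Markov contraction, yet the fitted one has at least $cN^{d-2}$ eigenvalues a fixed distance outside the unit disc, for large $N$, whenever an explicit boundary average is less than one. In the plane, instability at all large degrees occurs for a set of diffusion matrices that is open and dense in the uniform topology. A boundary constraint in the regression removes all spurious limit points.
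\end{abstract}

\section{INTRODUCTION}

Koopman eigenvalues describe the decay rates and frequencies of a stochastic system. They are often estimated by extended dynamic mode decomposition (EDMD) \cite{wkr}, a least-squares fit on a dictionary of observables. When data are confined to a bounded region, one must decide how to treat paths that leave it. Building on \cite{meng}, Zhou, Meng and Liu \cite{zml} stop each path on the boundary of a ball and fit a Yosida approximation of the resulting generator. They call the method RT-EDMD, and they expect its eigenvalues to approximate the true ones.

Existing theory does not settle this expectation. General results for bounded or closed operators on $L^2$ give conditional convergence of eigenpairs along subsequences \cite{km,llk}. Full spectral convergence is known for analytic expanding circle maps \cite{sbj,wormell}, where the operator is compact on a suitable space. Spurious eigenvalues can also be detected or filtered from data \cite{ct,herwig,cmt}, but this does not predict their location. The stopped Koopman operator acts as the identity on boundary values. It is not closable on $L^2$, and for $d\ge2$ it is not compact on continuous functions. In molecular dynamics, exit problems are solved with bases that vanish on the boundary \cite{dga}; see \cite{wd} for the role of the stopped operator there. RT-EDMD does not use such a basis, since it reads the coefficients from the observables $x_i$ and $x_ix_j$.

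We analyse the large-data RT-EDMD matrix for smooth uniformly elliptic systems in a ball, with uniform sampling and polynomial dictionaries. The drift is arbitrary, and reversibility is not assumed. Theorem~\ref{thm:main} shows that the spurious spectrum is governed by an explicit operator built from the diffusion matrix on the boundary. In the plane this gives exact locations and multiplicities (Corollary~\ref{cor:plane}). Theorem~\ref{thm:count} is a sufficient condition for instability in every dimension $d\ge2$. Theorem~\ref{thm:generic} shows that planar instability is generic in the uniform topology. The spurious planar eigenvalues converge, so they pass the common test of comparing several large dictionaries. To our knowledge, this boundary spectrum has not been described before.

Three ideas in the proofs are borrowed. From the theory of finite sections \cite{bs} we take the principle that a second limit operator appears at the edge of a truncation. We compute it by Weinstein's averaging over closed geodesics \cite{weinstein}; compare the Szeg\H{o} theorems on spheres in \cite{oki}. Subharmonic limits and holomorphic families of determinants are familiar from resonance counting \cite{christiansen}.

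Section~\ref{sec:setup} states the problem, and Section~\ref{sec:limit} proves the spectral results, with one proof deferred to the Appendix. Section~\ref{sec:data} treats sampled data and the corrected regression. Section~\ref{sec:ex} works out two examples.

\textbf{Notation}: $\X$ is the open unit ball of $\mathbb R^d$, $d\ge2$, with boundary $\Sp$, and $\gamma h=h|_\Sp$. Unmarked norms are $L^2$ norms or the induced operator norms, and $\|\cdot\|_1$ is the trace norm. The space $\PP_N$ consists of the polynomials of total degree at most $N$, and $\Pi_N$ is the $L^2(\X)$ projection onto it. The spherical harmonics of degree $\ell$ form a space $\mathcal Y_\ell$ with projection $\pi_\ell$. Its dimension $d_\ell$ is nondecreasing and of order $\ell^{d-2}$. We put $\mathcal S_N=\bigoplus_{\ell\le N}\mathcal Y_\ell=\gamma\PP_N$, $D_N=\dim\mathcal S_N$, and $\NN=\sum_\ell\ell\pi_\ell$. Eigenvalues are counted with algebraic multiplicity. Constants in $\lesssim$ do not depend on $N$ or on the indices $\ell,j,m,r$.

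\section{Preliminaries and Problem Formulation}\label{sec:setup}

\subsection{Stopped Koopman Operators}

Consider
\[
dX=f(X)\,dt+b(X)\,dW,\qquad
\mathcal L=f\cdot\nabla+\tfrac12\sum_{i,j}B_{ij}\partial_i\partial_j,\qquad B=bb^\top .
\]
\emph{Throughout, $f$ and $b$ are smooth on $\overline\X$, and $B$ is positive definite there.} Let $\tau$ be the exit time from $\X$, and let $\K_t^\tau h(x)=\mathbf E^x[h(X(t\wedge\tau))]$. As in the algorithm of \cite[Sec.~IV]{zml}, a path that exits keeps its exit value. We study
\[
\A=\int\K^\tau_t\,\omega(dt),
\]
where $\omega$ is a probability measure of one of two kinds.
\begin{enumerate}
\item The measure $\omega$ is proportional to $e^{-\lambda t}dt$ on $(0,T)$, with $\lambda>0$ and $0<T\le\infty$. The truncated Yosida approximation of \cite{zml} is then $\lambda[(1-e^{-\lambda T})\A-I]$.
\item The measure $\omega$ has finite support in $(0,\infty)$. This covers EDMD at one lag. It also covers the trapezoidal rule of \cite{zml}, because the node $t=0$ only adds a multiple of $I$.
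\end{enumerate}

Let $\HH g$ solve $\mathcal Lu=0$, $\gamma u=g$. Let $\K_t^0$ be the semigroup killed at $\tau$, and put $G=\int\K_t^0\,\omega(dt)$. The function $\HH\gamma h$ is fixed by $\K_t^\tau$, and $h-\HH\gamma h$ vanishes on $\Sp$. Hence
\begin{equation}\label{eq:split}
\A=G+(I-G)\HH\gamma .
\end{equation}
The semigroup $\K_t^0$ is analytic on $L^2(\X)$, and its generator has domain $H^2\cap H_0^1$. For both kinds of $\omega$, it follows that $G:L^2\to H^2\cap H^1_0$ is bounded. Thus $G$ is compact on $L^2$. Its spectrum consists of $0$ and the numbers $\int e^{\alpha t}\omega(dt)$, where $\alpha$ runs over the Dirichlet eigenvalues of $\mathcal L$. Since $\re\alpha<0$, this spectrum lies in the open unit disc. By \eqref{eq:split}, the spectrum of the contraction $\A$ on $C(\overline\X)$ is
\[
\Sigma_0=\{1\}\cup\spec G .
\]

\subsection{Problem Formulation}

With uniformly distributed initial states and unlimited data, least squares on the monomials of degree at most $N$ gives
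\[
A_N=\Pi_N\A|_{\PP_N}.
\]
For $\omega$ of the first kind, the RT-EDMD generator is $L_N=\lambda[(1-e^{-\lambda T})A_N-I]$. We ask whether $\spec A_N$ converges to $\Sigma_0$ and, if it does not, where the other eigenvalues go. The limit $N\to\infty$ is always taken with $f$, $b$ and $\omega$ fixed.

\section{Spectral Limit of the Resolvent-Type Approximation}\label{sec:limit}

We first define the limit operator. We then show that it describes the error that $\Pi_N$ makes in the boundary values of $\mathcal L$-harmonic functions. A determinant identity transfers this description to $A_N$.

\subsection{The Boundary Operator}

Let $\mathbb M$ be the set of orthonormal pairs $\rho=(x,\xi)$ in $\mathbb R^d$, identified with the unit cotangent bundle of $\Sp$. It carries the $O(d)$-invariant probability $d\rho$ and the geodesic flow
\[
\Phi_\theta(x,\xi)=(x_\theta,\xi_\theta)=(x\cos\theta+\xi\sin\theta,\ \xi\cos\theta-x\sin\theta).
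\]
Let $a(x,\xi)$ be the root with positive real part of $(ax+i\xi)^\top B(x)(ax+i\xi)=0$. Writing $B_{uv}=u^\top B(x)v$, we set
\begin{equation}\label{eq:a}
a=\frac{\sqrt{B_{xx}B_{\xi\xi}-B_{x\xi}^2}-iB_{x\xi}}{B_{xx}},\qquad
\mu=\frac{a-1}{a+1},\qquad
\kappa=\int_{\mathbb M}\re a\,d\rho .
\end{equation}
Thus $\mu$ is a Beltrami coefficient of $B(x)$ in the plane of $x$ and $\xi$, and $\mu_*:=\max|\mu|<1$.

\begin{deff}[Boundary operator]
Put $j_m=\lfloor m/2\rfloor+1$. For $\rho\in\mathbb M$, let $\TT_\rho$ act on $\ell^2(\mathbb N_0)$ with entries
\[
(\TT_\rho)_{mm'}=\frac1{2\pi}\int_0^{2\pi}\mu(\Phi_\theta\rho)^{j_m}\,e^{i(m-m')\theta}\,d\theta .
\]
The \emph{boundary spectrum} is $\Sigma_\partial=\bigcup_\rho\spec(I-\TT_\rho)$.
\end{deff}

These objects do not depend on $f$, on $\omega$, or on the values of $B$ inside $\X$. They are unchanged when $B$ is multiplied by a positive function.

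\begin{prop}\label{prop:T}
The map $\rho\mapsto\TT_\rho$ is continuous into the trace class, so $\Sigma_\partial$ is compact and contains $1$. Moreover:
\begin{enumerate}
\item[(a)] $(\TT_{\Phi_\theta\rho})_{mm'}=e^{i(m'-m)\theta}(\TT_\rho)_{mm'}$, and $\TT_{(x,-\xi)}$ is the entrywise conjugate of $\TT_{(x,\xi)}$.
\item[(b)] $\int\tr\TT_\rho\,d\rho=\kappa-1$.
\item[(c)] If $B|_\Sp$ is a scalar function times a constant matrix, then $\TT_\rho=0$ for all $\rho$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $\rho$ and put $\mathbf e=x+i\xi$. For a positive definite matrix $S$, let $\mathfrak q(S)$ be the unique root $q$ in the unit disc of $(\mathbf e+q\bar{\mathbf e})^\top S(\mathbf e+q\bar{\mathbf e})=0$. Since $(1-\mu)(ax+i\xi)=\mathbf e+\mu\bar{\mathbf e}$, we have $\mu(\rho)=\mathfrak q(B(x))$. The flow multiplies $\mathbf e$ by $e^{-i\theta}$. Hence $\mu(\Phi_\theta\rho)=e^{-2i\theta}q(\theta)$ with $q(\theta)=\mathfrak q(B(x_\theta))$, and $\TT_\rho=\TT[q]$, where
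\begin{equation}\label{eq:Tq}
\TT[q]_{mm'}=\frac1{2\pi}\int_0^{2\pi}q(\theta)^{j_m}e^{i(m-2j_m-m')\theta}\,d\theta,
\qquad m-2j_m\in\{-1,-2\}.
\end{equation}
This vanishes for constant $q$, which proves (c). For measurable $q,\tilde q$ bounded by $k<1$, Bessel's inequality in each row gives
\begin{equation}\label{eq:cont}
\|\TT[q]-\TT[\tilde q]\|_1\le\sum_m\|q^{j_m}-\tilde q^{j_m}\|_{L^2(d\theta/2\pi)}
\le\frac{2\|q-\tilde q\|_{L^2(d\theta/2\pi)}}{(1-k)^2}.
\end{equation}
This proves the first assertion. In the same way, row $m$ of $\TT_\rho$ has norm at most $\mu_*^{j_m}$. Part (a) follows by a change of variable and the identity $a(x,-\xi)=\overline{a(x,\xi)}$. Part (b) follows from this identity and $\sum_m\mu^{j_m}=2\mu/(1-\mu)=a-1$.
\end{proof}

\subsection{Preliminaries on Poisson Operators and Ball Polynomials}

All pseudodifferential operators ($\Psi$DOs) on $\Sp$ and all Poisson operators below are classical. The operator $\NN$ is a $\Psi$DO with principal symbol $|\xi|$. We use the following standard facts, where $y=1-|x|$. See \cite{bdm} and \cite[Chs.~10--11]{grubb} for (F1)--(F3), and \cite{weinstein} for (F4).
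\begin{enumerate}
\item[(F1)] A Poisson operator of order $k$ is bounded from $H^{k-1/2}(\Sp)$ to $L^2(\X)$. The operator $\HH$ is a Poisson operator of order $0$, with principal symbol-kernel $\exp(-a(x,\xi/|\xi|)|\xi|y)$.
\item[(F2)] Composing a Poisson operator with a differential operator on the left, or with a $\Psi$DO on the right, adds the orders and composes the principal symbols. Multiplication by $1-|x|^2$ lowers the order by one and multiplies the principal symbol-kernel by $2y$.
\item[(F3)] If $K_1,K_2$ have order $0$ and principal symbol-kernels $k_1,k_2$, then $K_1^*K_2$ is a $\Psi$DO of order $-1$ with principal symbol $\int_0^\infty\overline{k_1}k_2\,dy$.
\item[(F4)] (Egorov's theorem, averaged.) If $V$ is a $\Psi$DO of order $0$ with principal symbol $v$, and $k\in\mathbb Z$, then
\[
V^{(k)}:=\sum_\ell\pi_{\ell+k}V\pi_\ell=\frac1{2\pi}\int_0^{2\pi}e^{-ik\theta}e^{i\theta\NN}Ve^{-i\theta\NN}\,d\theta
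\]
is a $\Psi$DO of order $0$ with principal symbol $\frac1{2\pi}\int_0^{2\pi} e^{-ik\theta}\,v\circ\Phi_\theta\,d\theta$.
\end{enumerate}

We also need the orthogonal polynomials of the ball \cite[Sec.~5.2]{dx}. For $Y\in\mathcal Y_\ell$, define
\[
\Lambda_jY(x)=P_j^{(0,\ell+d/2-1)}(2|x|^2-1)\,|x|^\ell\,Y(x/|x|),
\]
where $P_j^{(0,\beta)}$ is the Jacobi polynomial. We always write $n=\ell+2j$ for the degree of $\Lambda_jY$. One has $\gamma\Lambda_jY=Y$. Every $u\in L^2(\X)$ has an orthogonal expansion
\begin{equation}\label{eq:zern}
u=\sum_{\ell,j}\Lambda_ju_{\ell j},\qquad u_{\ell j}=(2n+d)\pi_\ell\Lambda_j^*u,\qquad
\|u\|^2=\sum_{\ell,j}\frac{\|u_{\ell j}\|^2}{2n+d},
\end{equation}
and $\Pi_N$ keeps the terms with $n\le N$. Consider the operators
\[
\mathcal D=-\operatorname{div}\big((I-xx^\top)\nabla\big),\qquad
\mathcal D_0=\mathcal D+\Delta_\Sp=-\operatorname{div}\big((1-|x|^2)\nabla\big).
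\]
Both are symmetric on $H^2(\X)$, with no boundary condition. On $\Lambda_j\mathcal Y_\ell$, the first has eigenvalue $n(n+d)$. The second therefore has eigenvalue
\begin{equation}\label{eq:eig}
n(n+d)-\ell(\ell+d-2)=2j(n+\ell+d)+2\ell\ \ge\ 2jn .
\end{equation}

\subsection{Boundary Values of the Finite-Rank Projection}

The central object is the defect
\[
E_N=\gamma(I-\Pi_N)\HH=I-\gamma\Pi_N\HH\quad\text{on }\mathcal S_N .
\]

\begin{prop}\label{prop:rows}
For $N\ge1$ and $0\le m\le N$:
\begin{enumerate}
\item[(a)] $\|\gamma\Pi_NG\|\lesssim N^{-1}$.
\item[(b)] $\|\pi_{N-m}E_N\|\lesssim(1+m)^{-2}$.
\item[(c)] $\pi_{N-m}E_N=\pi_{N-m}M_{j_m}|_{\mathcal S_N}$, where $M_j$ is a $\Psi$DO of order $0$, independent of $N$, with principal symbol $\mu^j$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $u\in H^2(\X)$. By Cauchy--Schwarz and \eqref{eq:zern},
\[
\sum_\ell\Big(\sum_{j:\,n>N}\|u_{\ell j}\|\Big)^2
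\le\|\mathcal Du\|^2\sum_{n>N}\frac{2n+d}{n^2(n+d)^2}\lesssim N^{-2}\|u\|_{H^2}^2 .
\]
Polynomials are dense in $H^2$, so the identity
\begin{equation}\label{eq:tail}
\pi_\ell\gamma(I-\Pi_N)u=\sum_{j:\,n>N}u_{\ell j}
\end{equation}
extends from polynomials to $H^2$. Thus $\|\gamma(I-\Pi_N)u\|\lesssim N^{-1}\|u\|_{H^2}$. Since $\gamma G=0$, this proves (a).

For (b), let $g\in\mathcal S_N$ and $u=\HH g$. By (F2), the operator $\mathcal D_0=-(1-|x|^2)\Delta+2x\cdot\nabla$ raises the order of a Poisson operator by only one. Hence (F1) gives $\|\mathcal D_0^3u\|\lesssim N^{5/2}\|g\|$. If $\ell\le N<n$, then $j\ge1$, and \eqref{eq:zern}--\eqref{eq:eig} give
\[
\|u_{\ell j}\|\lesssim(2n+d)^{1/2}(jn)^{-3}N^{5/2}\|g\|\lesssim j^{-3}\|g\| .
\]
For $\ell=N-m$, the condition $n>N$ means $j\ge j_m$. Summing in \eqref{eq:tail} proves (b).

For (c), let $\HH_0$ be the harmonic extension for the Laplacian. Expanding the Jacobi polynomial about $1$ gives
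\[
\Lambda_j=\sum_{k=0}^j\binom jk(|x|^2-1)^k\,\HH_0\binom{\NN+d/2-1+j+k}{k}.
\]
By (F2), $\Lambda_j$ is a Poisson operator of order $0$. Its principal symbol-kernel is the Laguerre function
\[
e^{-|\xi|y}\sum_{k=0}^j\binom jk\frac{(-2|\xi|y)^k}{k!}.
\]
By \eqref{eq:zern}, $u_{\ell j}=\pi_\ell Q_jg$ with $Q_j=(2\NN+4j+d)\Lambda_j^*\HH$. By (F3), $Q_j$ has order $0$ and principal symbol
\[
2\sum_{k=0}^j\binom jk\frac{(-2)^k}{(1+a)^{k+1}}=\frac2{1+a}\,\mu^j=(1-\mu)\mu^j .
\]
Take $M_j=I-Q_0-\dots-Q_{j-1}$.
\end{proof}

\begin{prop}\label{prop:edge}
For each fixed $m$, $\limsup_N\|\pi_{N-m}E_N\|\le\mu_*^{j_m}$. Also $d_N^{-1}\tr E_N\to\kappa-1$. On each compact set disjoint from $\Sigma_\partial$, the inverse $(z-1+E_N)^{-1}$ exists and is uniformly bounded for large $N$. For $z\notin\Sigma_\partial$,
\begin{equation}\label{eq:restr}
\frac1{d_N}\tr\Big[(z-1+E_N)^{-1}-\frac I{z-1}\Big]\longrightarrow
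\int\tr\Big[(z-1+\TT_\rho)^{-1}-\frac I{z-1}\Big]d\rho .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: a calculus for the top $r$ degrees.} Fix $r$, and let $J_r=\sum_{m<r}\pi_{N-m}$. Let $\mathfrak M_r$ consist of the smooth $r\times r$ matrix functions $F$ on $\mathbb M$ such that $F_{mm'}\circ\Phi_\theta=e^{i(m'-m)\theta}F_{mm'}$. This condition says that the flow conjugates $F$ by a diagonal unitary matrix. So $\mathfrak M_r$ is closed under products, adjoints, inverses of invertible elements, and square roots of positive definite elements.

For $F\in\mathfrak M_r$, choose $\Psi$DOs $V_{mm'}$ of order $0$ with principal symbols $F_{mm'}$. On the range of $J_r$, set
\[
\Op_N(F)=\sum_{m,m'<r}\pi_{N-m}V_{mm'}\pi_{N-m'} .
\]
Another choice changes this operator by $O(1/N)$ in norm. By (F4), we may replace $V_{mm'}$ by $V_{mm'}^{(m'-m)}$, which has the same principal symbol and maps $\mathcal Y_{N-m'}$ into $\mathcal Y_{N-m}$. The intermediate projections in a product can then be dropped. Hence $\Op_N$ preserves products, adjoints and the identity up to $O(1/N)$. We claim that
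\begin{equation}\label{eq:op}
\limsup_N\|\Op_N(F)\|\le\max_\rho\|F(\rho)\|,\qquad
\frac{\tr\Op_N(F)}{d_N}\to\int\tr F\,d\rho .
\end{equation}
For the first claim, take $c>\max\|F\|$ and $F_1=(c^2-F^*F)^{1/2}$, and apply $\Op_N$ to $F^*F+F_1^*F_1=c^2$. For the second, average $V_{mm}$ over conjugation by $O(d)$. This preserves $\tr(\pi_\ell V_{mm}\pi_\ell)$. As $O(d)$ is transitive on $\mathbb M$, the average equals $(\int F_{mm}\,d\rho)I$ plus an operator of order $-1$. Finally, $d_{N-m}/d_N\to1$.

Let $\TT^{[r]}\in\mathfrak M_r$ be the upper left $r\times r$ corner of $\TT$. By Proposition~\ref{prop:rows}(c) and (F4),
\begin{equation}\label{eq:corner}
J_rE_NJ_r=\Op_N(\TT^{[r]})+O(1/N).
\end{equation}
Applying \eqref{eq:op}, with $r=1$, to $(M_jM_j^*)^{(0)}$ gives $\limsup_\ell\|\pi_\ell M_j\|\le\mu_*^j$. This is the first assertion.

\emph{Step 2: removing the truncation.} Proposition~\ref{prop:rows}(b) gives
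\begin{equation}\label{eq:trunc}
\|E_N\|\lesssim1,\quad\|E_N\|_1\lesssim d_N,\quad
\|E_N-J_rE_N\|\lesssim\frac1r,\quad\|E_N-J_rE_N\|_1\lesssim\frac{d_N}r .
\end{equation}
Write $J_r$ also for the projection onto the first $r$ coordinates of $\ell^2$. Then $\|\TT_\rho-J_r\TT_\rho\|_1\to0$ uniformly in $\rho$. With \eqref{eq:op}, \eqref{eq:corner} and Proposition~\ref{prop:T}(b), this gives $d_N^{-1}\tr E_N\to\kappa-1$.

Fix $z\notin\Sigma_\partial$ and put $w=z-1\ne0$. There is $C_0$ such that $\|(w+J_r\TT_\rho)^{-1}\|\le C_0$ for all $\rho$ and all large $r$. The operator $w+J_r\TT_\rho$ is block triangular, with diagonal blocks $w+\TT_\rho^{[r]}$ and $wI$. So $F=(w+\TT^{[r]})^{-1}$ belongs to $\mathfrak M_r$, and $\|F\|\le C_0$. By Step 1, the inverse of $w+J_rE_NJ_r$ on the range of $J_r$ is $\Op_N(F)+O(1/N)$.

The operator $w+J_rE_N$ is block triangular in the same way. Hence $\limsup_N\|(w+J_rE_N)^{-1}\|\le C_1$, with $C_1$ independent of $r$. For large $r$, \eqref{eq:trunc} and a Neumann series now bound $(w+E_N)^{-1}$. A bound at $z$ gives a bound near $z$, so a finite cover gives uniformity on compact sets.

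By the resolvent identity, replacing $E_N$ by $J_rE_N$ changes the left side of \eqref{eq:restr} by $O(1/r)$ for large $N$. By triangularity and \eqref{eq:op}, the new expression tends to $\int\tr[(w+J_r\TT_\rho)^{-1}-w^{-1}I]\,d\rho$. Let $r\to\infty$.
\end{proof}

\subsection{Limit of the Learned Spectrum}

Put $\Sigma=\Sigma_0\cup\Sigma_\partial$ and $G_N=\Pi_NG|_{\PP_N}$.

\begin{thm}\label{thm:main}
Under the assumptions of Section~\ref{sec:setup}, the following hold.
\begin{enumerate}
\item[(a)] Every neighbourhood of $\Sigma$ contains $\spec A_N$ for large $N$.
\item[(b)] Let $z_0\notin\Sigma_\partial\cup\{0\}$ be an eigenvalue of $G$ of multiplicity $k$. Every sufficiently small disc about $z_0$ contains exactly $k$ eigenvalues of $A_N$ for large $N$.
\item[(c)] If $\varphi$ is holomorphic on a neighbourhood of $\Sigma$, then
\[
\tr\varphi(A_N)=\tr\varphi(G_N)+D_N\big(\varphi(1)-\varphi(0)\big)
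+d_N\int\tr\big[\varphi(I-\TT_\rho)-\varphi(1)I\big]d\rho+o(d_N).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Since $G$ is compact, $\Pi_NG\to G$ in norm. So the nonzero eigenvalues of $G_N$ converge to those of $G$, with multiplicity. For each $\varepsilon>0$ and large $N$, the resolvent $(z-G_N)^{-1}$ is uniformly bounded on $\{\operatorname{dist}(z,\spec G)\ge\varepsilon\}$.

By \eqref{eq:split}, $A_N=G_N+U_N\gamma$, where $U_N=\Pi_N(I-G)\HH|_{\mathcal S_N}$. Therefore
\[
\det(z-A_N)=\det(z-G_N)\,\det\nolimits_{\mathcal S_N}\big(I-\gamma(z-G_N)^{-1}U_N\big).
\]
Substitute $z(z-G_N)^{-1}=I+G_N(z-G_N)^{-1}$ and $\gamma U_N=I-E_N-\gamma\Pi_NG\HH$. This gives
\begin{equation}\label{eq:det}
\det(z-A_N)=z^{-D_N}\det(z-G_N)\,\det\big(z-1+E_N+C_N(z)\big),
\end{equation}
where
\[
C_N(z)=\gamma\Pi_NG\,\big[I-(z-G_N)^{-1}\Pi_N(I-G)\big]\,\HH|_{\mathcal S_N}.
\]
By (F1), $\|\HH|_{\mathcal S_N}\|_1\lesssim\sum_{\ell\le N}d_\ell(1+\ell)^{-1/2}\lesssim d_NN^{1/2}$. Proposition~\ref{prop:rows}(a) then yields
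\begin{equation}\label{eq:C}
\|C_N(z)\|\lesssim N^{-1},\qquad\|C_N(z)\|_1+\|C_N'(z)\|_1\lesssim d_NN^{-1/2},
\end{equation}
uniformly on $\{\operatorname{dist}(z,\spec G)\ge\varepsilon\}$.

(a) The last factor in \eqref{eq:det} is nonzero for large $|z|$, uniformly in large $N$, by \eqref{eq:trunc} and \eqref{eq:C}. On a compact set disjoint from $\Sigma$, it is nonzero for large $N$ by Proposition~\ref{prop:edge} and \eqref{eq:C}.

(b) Take a closed disc about $z_0$ that meets $\Sigma$ only at $z_0$. For large $N$, the operator $z-1+E_N+sC_N(z)$ is invertible on its boundary for all $s\in[0,1]$. For $s=0$ it is invertible on the whole disc. Hence the last factor in \eqref{eq:det} has winding number zero, and $A_N$ and $G_N$ have equally many eigenvalues in the disc.

(c) Take a cycle surrounding $\Sigma$ in the domain of $\varphi$. On this cycle, the logarithmic derivative of \eqref{eq:det} and the bounds \eqref{eq:C} give
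\[
\tr(z-A_N)^{-1}=\tr(z-G_N)^{-1}-\frac{D_N}z+\tr(z-1+E_N)^{-1}+O(d_NN^{-1/2}).
\]
Multiply by $\varphi(z)/2\pi i$, integrate, and apply \eqref{eq:restr}. The left side of \eqref{eq:restr} is uniformly bounded on the cycle by Proposition~\ref{prop:edge} and \eqref{eq:trunc}, so dominated convergence applies.
\end{proof}

By Proposition~\ref{prop:T}(c), there are no spurious limit points when $B|_\Sp$ is a scalar function times a constant matrix. In particular, additive noise produces none, whatever the drift.

\begin{cor}\label{cor:plane}
Let $d=2$, and let $\TT=\TT_\rho$ with $\rho$ the standard basis. Form the list consisting of the eigenvalues of $G$ and, for each eigenvalue $t$ of $\TT$, the two numbers $1-t$ and $1-\bar t$. Let $z_0\notin\{0,1\}$. For every sufficiently small disc about $z_0$ and all large $N$, the number of eigenvalues of $A_N$ in the disc equals the number of occurrences of $z_0$ in the list.
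\end{cor}

\begin{proof}
Here $d_N=2$, and $\mathbb M$ consists of two orbits, each of measure $1/2$. By Proposition~\ref{prop:T}(a), $\TT_\rho$ is unitarily equivalent to $\TT$ on one orbit and to its conjugate on the other. So $\Sigma$ can accumulate only at $0$ and $1$. Apply Theorem~\ref{thm:main}(c) with $\varphi=1$ near $z_0$ and $\varphi=0$ near the rest of $\Sigma$. The error is an integer tending to zero.
\end{proof}

\subsection{Instability of the Learned Model}

The following criterion needs only the scalar $\kappa$ of \eqref{eq:a}. For $d\ge3$, the set $\Sigma$ may be connected, so the trace formula need not count eigenvalues. The proof, given in the Appendix, uses potential theory instead.

\begin{thm}\label{thm:count}
Under the assumptions of Section~\ref{sec:setup}, suppose that $\kappa<1$. There is $\delta>0$, depending only on $\kappa$ and $\mu_*$, such that for every $f$ and $\omega$,
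\[
\liminf_{N\to\infty}\frac{\#\{z\in\spec A_N:\re z>1+\delta\}}{d_N}\ \ge\ \frac{(1-\kappa)(1-\mu_*)}{4\mu_*}.
\]
\end{thm}

\begin{rem}
Replace $b(x)$ by $Ob(x)$, where $O\in SO(d)$ is constant. For fixed $(x,\xi)$, the Haar average of $\re a$ over $O$ is the value of $\kappa$ for the constant matrix $B(x)$. This is $1$ by Proposition~\ref{prop:T}(b),(c). Hence $\kappa$ has mean $1$ over these rotations. If $\kappa\ne1$ for the original system, then Theorem~\ref{thm:count} applies for a nonempty open set of rotations of its noise.
\end{rem}

In the plane, instability is generic regardless of the sign of $\kappa-1$.

\begin{thm}\label{thm:generic}
Let $d=2$, and give the smooth positive definite matrix fields on $\overline\X$ the uniform topology. Those $B$ for which $\TT$ has an eigenvalue $t$ with $\re t<0$ form an open dense set. For each such $B$, and every $f$ and $\omega$ as in Section~\ref{sec:setup}, there are eigenvalues of $A_N$ converging to $1-t$, which lies outside the closed unit disc.
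\end{thm}

\begin{proof}
The last assertion follows from Corollary~\ref{cor:plane}. Openness follows from \eqref{eq:cont}, because nonzero eigenvalues of compact operators persist under small perturbations.

For density, write $\TT=\TT[q]$ as in \eqref{eq:Tq}, and fix a small $\varepsilon>0$. Choose a step function $q_0$ with $\|q_0-q\|_\infty<\varepsilon$. In \eqref{eq:Tq}, an arc on which $q_0$ is constant contributes an operator of rank at most two, since $m-2j_m$ takes only two values. So $\TT[q_0]$ has finite rank, say $r_0$. On the other hand,
\[
\TT[e^{2i\theta}/2]=\operatorname{diag}(\tfrac12,\tfrac12,\tfrac14,\tfrac14,\dots).
\]
By \eqref{eq:cont}, there is a step function $q_1$ with $|q_1|\le1/2$ such that $\TT[q_1]$ has more than $r_0$ nonzero eigenvalues.

Put $q_s=(1-s)q_0+sq_1$. On a connected complex neighbourhood of $[0,1]$ we have $\|q_s\|_\infty<1$, and $s\mapsto\TT[q_s]$ is holomorphic in trace norm. The $q_s$ are step functions on a common partition, so the ranks are bounded by some $R$. Thus
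\[
p(t,s)=t^R\det\big(I-t^{-1}\TT[q_s]\big)
\]
is a monic polynomial in $t$ with coefficients holomorphic in $s$. Its zero at $t=0$ has order at least $R-r_0$ when $s=0$, and smaller order when $s=1$. Divide $p$ by the largest power of $t$ that divides it for every $s$. The quotient $\tilde p$ satisfies $\tilde p(0,0)=0$ and $\tilde p(0,\cdot)\not\equiv0$. By Hurwitz's theorem, $\tilde p(t,\cdot)$ has a zero that tends to $0$ as $t\to0$. Taking $t$ small and negative, we find $s$ such that $\|q_s-q\|_\infty<\varepsilon$ and $t$ is an eigenvalue of $\TT[q_s]$.

Let $\tilde q$ be a sufficiently fine mollification of $q_s$. Since $q$ is continuous, $\|\tilde q-q\|_\infty<2\varepsilon$. By \eqref{eq:cont}, $\TT[\tilde q]$ still has an eigenvalue with negative real part.

It remains to realise $\tilde q$ by a diffusion matrix. By \eqref{eq:a}, $S\mapsto(\det S,\mathfrak q(S))$ is a diffeomorphism from the positive definite $2\times2$ matrices onto $(0,\infty)\times\{|q|<1\}$. Take a smooth cutoff $0\le\chi\le1$ that vanishes near $0$ and has $\chi(1)=1$. Define $\tilde B$ by
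\[
\det\tilde B=\det B,\qquad
\mathfrak q(\tilde B(x))=\mathfrak q(B(x))+\chi(|x|)\,(\tilde q-q)(\arg x).
\]
For small $\varepsilon$, this field is smooth, positive definite and within $O(\varepsilon)$ of $B$. Its boundary operator is $\TT[\tilde q]$.
\end{proof}

\begin{rem}
A limit point $1-t$ for $A_N$ corresponds to the limit point $-\lambda t-\lambda e^{-\lambda T}(1-t)$ for $L_N$. If $\re t<0$, this has positive real part once $\lambda T$ exceeds a constant depending only on $t$. The spurious growth rate is then of order $\lambda$. Raising $\lambda$ reduces the Yosida error, but it increases this rate.
\end{rem}

\section{Data-Driven Algorithm}\label{sec:data}

Fix $N$. Draw independent uniform initial states, and a fixed number of exactly stopped paths from each. The Gram and response matrices of the regression are averages of bounded independent terms, and the limiting Gram matrix is invertible. By the strong law of large numbers, the fitted matrix converges almost surely to that of $A_N$, and so do its eigenvalues. More data therefore cannot remove the eigenvalues found above.

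They can be removed by imposing the known identity $\gamma\A h=\gamma h$. This is an elementary adaptation of the homogeneous bases of \cite{dga}. Let $\Pi_N^0$ be the $L^2$ projection onto $\PP_N^0=(1-|x|^2)\PP_{N-2}$, the kernel of $\gamma$ in $\PP_N$. Define
\[
\widetilde A_N=I+\Pi_N^0(\A-I)\quad\text{on }\PP_N .
\]
In practice, one regresses the observed values of $\A h-h$ on a basis of $\PP_N^0$, using the same paths.

\begin{prop}
Under the assumptions of Section~\ref{sec:setup}, every neighbourhood of $\Sigma_0$ contains $\spec\widetilde A_N$ for large $N$. Every nonzero eigenvalue of $G$ is approximated with its correct multiplicity, and the spectral radius of $\widetilde A_N$ equals $1$ for large $N$.
\end{prop}

\begin{proof}
By \eqref{eq:split}, $\widetilde A_N$ preserves $\PP_N^0$ and acts there as $\Pi_N^0G$. It induces the identity on $\PP_N/\PP_N^0$. The union of the spaces $\PP_N^0$ is dense in $L^2$, so $\Pi_N^0G\to G$ in norm. The claims follow because $\spec G$ is a compact subset of the open unit disc.
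\end{proof}

This correction is intended for spectral estimation. It forces $\widetilde A_Nh-h$ to vanish on $\Sp$, so it should not be used to read off $f$ and $B$ near the boundary.

\section{Examples}\label{sec:ex}

Both examples are evaluated analytically.

\subsection{Ornstein--Uhlenbeck Process with Radial Noise}

Let $W$ and $W'$ be independent Wiener processes of dimensions $d$ and $1$. For $\sigma>0$, consider
\[
dX=-X\,dt+\sigma\,dW+\sqrt3\,\sigma X\,dW' .
\]
Here $B=\sigma^2(I+3xx^\top)$, so $a=\kappa=1/2$ and $\mu=-1/3$. Every $\TT_\rho$ equals $\operatorname{diag}(\mu,\mu,\mu^2,\mu^2,\dots)$. By Theorem~\ref{thm:main}(c), each of the points
\[
\tfrac43,\quad\tfrac89,\quad\tfrac{28}{27},\quad\dots,\quad1-(-\tfrac13)^j,\quad\dots
\]
attracts $(2+o(1))d_N$ eigenvalues of $A_N$ beyond those supplied by $G$. In the plane the number is exactly four. For $T=\infty$, the corresponding eigenvalues of $L_N$ tend to $\lambda/3,-\lambda/9,\lambda/27,\dots$, for every $\sigma>0$.

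\subsection{Noisy Lotka--Volterra System}

The predator--prey model of \cite{zml} has $B=\sigma^2\operatorname{diag}(x_1^2,x_2^2)$. Stop it on the circle with centre $(c,c)$ and radius $\varepsilon c$, where $c>0$ and $0<\varepsilon<1$, and rescale to the unit disc. At polar angle $\theta$, put
\[
u=\log(x_1/x_2)=\varepsilon(\cos\theta-\sin\theta)-\tfrac12\varepsilon^2\cos2\theta+O(\varepsilon^3).
\]
Then
\[
\re a=(\cosh u+\sinh u\cos2\theta)^{-1}=1-u\cos2\theta+\tfrac12u^2\cos4\theta+O(\varepsilon^3).
\]
Averaging gives $\re\tr\TT=\kappa-1=\varepsilon^2/4+O(\varepsilon^3)$, while $\|\TT\|=O(\varepsilon)$. For small $\varepsilon$, Lidskii's trace theorem shows that $\TT$ has an eigenvalue $t$ with $0<|t|<1$. By Corollary~\ref{cor:plane}, spurious eigenvalues converge to $1-t$, for every choice of the drift parameters.

\section{CONCLUSION}

For smooth elliptic diffusions stopped on a sphere, with uniform sampling and polynomial dictionaries, an explicit boundary operator governs the spurious limit spectrum of RT-EDMD. This operator vanishes for additive noise. It makes the fitted operator unstable when $\kappa<1$, and for generic planar diffusion matrices in the uniform topology. Constraining the boundary values removes the spurious limit points.

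Some questions remain open. For $d\ge3$, we have not shown that every point of $\Sigma_\partial$ attracts eigenvalues. We give no bound on how large $N$ must be, so the results do not contradict the low-degree experiments of \cite{zml}. Other domains, other sampling densities, and the low-sampling-rate modification of \cite{zml} are not covered.

\begin{thebibliography}{99}\small
\bibitem{wkr} M. O. Williams, I. G. Kevrekidis, and C. W. Rowley, ``A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition,'' \emph{J. Nonlinear Sci.}, vol.~25, 2015.
\bibitem{meng} Y. Meng, R. Zhou, M. Ornik, and J. Liu, ``Koopman-based learning of infinitesimal generators without operator logarithm,'' arXiv:2403.15688.
\bibitem{zml} J. Zhou, Y. Meng, and J. Liu, ``Koopman spectral analysis and system identification for stochastic dynamical systems via Yosida approximation of generators,'' arXiv:2504.13912.
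\bibitem{km} M. Korda and I. Mezi\'c, ``On convergence of extended dynamic mode decomposition to the Koopman operator,'' \emph{J. Nonlinear Sci.}, vol.~28, 2018.
\bibitem{llk} L. Llamazares-Elias, S. Llamazares-Elias, J. Latz, and S. Klus, ``Data-driven approximation of Koopman operators and generators: Convergence rates and error bounds,'' arXiv:2405.00539.
\bibitem{sbj} J. Slipantschuk, O. F. Bandtlow, and W. Just, ``Dynamic mode decomposition for analytic maps,'' \emph{Commun. Nonlinear Sci. Numer. Simul.}, vol.~84, 2020.
\bibitem{wormell} C. Wormell, ``Orthogonal polynomial approximation and extended dynamic mode decomposition in chaos,'' arXiv:2305.08074.
\bibitem{ct} M. J. Colbrook and A. Townsend, ``Rigorous data-driven computation of spectral properties of Koopman operators for dynamical systems,'' arXiv:2111.14889.
\bibitem{herwig} A. Herwig, M. J. Colbrook, O. Junge, P. Koltai, and J. Slipantschuk, ``Avoiding spectral pollution for transfer operators using residuals,'' arXiv:2507.16915.
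\bibitem{cmt} S. Chen, I. Mezi\'c, and S. Tang, ``Beyond invariant dictionary: Data-driven Koopman spectral recovery with filtered extended dynamic mode decomposition,'' arXiv:2608.02661.
\bibitem{dga} E. H. Thiede, D. Giannakis, A. R. Dinner, and J. Weare, ``Galerkin approximation of dynamical quantities using trajectory data,'' arXiv:1810.01841.
\bibitem{wd} J. Weare and A. R. Dinner, ``Machine learning kinetics from molecular dynamics data,'' arXiv:2609.17736.
\bibitem{bs} A. B\"ottcher and B. Silbermann, \emph{Introduction to Large Truncated Toeplitz Matrices}. Springer, 1999.
\bibitem{weinstein} A. Weinstein, ``Asymptotics of eigenvalue clusters for the Laplacian plus a potential,'' \emph{Duke Math. J.}, vol.~44, 1977.
\bibitem{oki} K. Okikiolu, ``The analogue of the strong Szeg\"o limit theorem on the 2- and 3-dimensional spheres,'' \emph{J. Amer. Math. Soc.}, vol.~9, 1996.
\bibitem{christiansen} T. Christiansen, ``Several complex variables and the distribution of resonances in potential scattering,'' \emph{Comm. Math. Phys.}, vol.~259, 2005.
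\bibitem{bdm} L. Boutet de Monvel, ``Boundary problems for pseudo-differential operators,'' \emph{Acta Math.}, vol.~126, 1971.
\bibitem{grubb} G. Grubb, \emph{Distributions and Operators}. Springer, 2009.
\bibitem{dx} C. F. Dunkl and Y. Xu, \emph{Orthogonal Polynomials of Several Variables}, 2nd ed. Cambridge Univ. Press, 2014.
\bibitem{ss} E. Seiler and B. Simon, ``An inequality among determinants,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~72, 1975.
\bibitem{horm} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
\bibitem{hk} W. K. Hayman and P. B. Kennedy, \emph{Subharmonic Functions}, vol.~I. Academic Press, 1976.
\end{thebibliography}

\section*{APPENDIX: Proof of Theorem~\ref{thm:count}}

We use four classical results.
\begin{enumerate}
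\item[(R1)] For square matrices, $|\det(I+\sum_iV_i)|\le\prod_i\det(I+|V_i|)$ \cite{ss}.
\item[(R2)] Consider subharmonic functions on a connected open set that are locally uniformly bounded above. Either they tend to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function \cite[Thm.~4.1.9]{horm}.
\item[(R3)] A subharmonic function extends subharmonically across a closed polar set near which it is locally bounded above \cite[Thm.~3.6.1]{ransford}. Countable sets are polar.
\item[(R4)] Let $v$ be subharmonic on $\mathbb C$, harmonic near $0$, and of order less than one. Then $v(\zeta)=v(0)+\int\log|1-\zeta/\eta|\,\nu(d\eta)$, where $\nu=\Delta v/2\pi$ \cite[Sec.~4.2]{hk}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Use the variable $\zeta=1/(z-1)$. The image $Z$ of $\spec G$ is a countable compact subset of $\{\re\zeta<0\}$, and $\Omega=\mathbb C\setminus Z$ is connected. Define
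\[
v_N(\zeta)=\frac1{d_N}\log\big|\det\big(I+\zeta[E_N+C_N(1+1/\zeta)]\big)\big| .
\]
The function $C_N$ is holomorphic at infinity. So $v_N(0)=0$, and on each relatively compact open subset of $\Omega$, $v_N$ is subharmonic for large $N$. By \eqref{eq:det}, on $\{\re\zeta>0\}$ the measure $d_N\Delta v_N/2\pi$ counts the eigenvalues of $A_N$ with $\re z>1$.

Each $\pi_{N-m}E_N$ has rank at most $d_N$. Hence (R1) and \eqref{eq:C} give, locally uniformly on $\Omega$,
\[
v_N(\zeta)\le\sum_{m=0}^N\log\big(1+|\zeta|\,\|\pi_{N-m}E_N\|\big)+o(1).
\]
By Propositions~\ref{prop:rows}(b) and~\ref{prop:edge} and dominated convergence, the right side is at most $\Psi(|\zeta|)+o(1)$, where
\[
\Psi(R)=2\sum_{j\ge1}\log(1+\mu_*^jR)=O(\log^2R)\qquad(R\to\infty).
\]
Start with any subsequence. Apply (R2) on an exhaustion of $\Omega$ by connected open sets containing $0$. A further subsequence converges in $L^1_{\rm loc}(\Omega)$ to a subharmonic function $v\le\Psi(|\cdot|)$. By (R3), $v$ extends to $\mathbb C$ with the same bound. Put $\nu=\Delta v/2\pi$.

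On a fixed small disc about $0$, the $v_N$ are harmonic for large $N$. The series for $\log\det$, together with \eqref{eq:trunc} and \eqref{eq:C}, gives
\[
v_N(\zeta)=d_N^{-1}\re(\zeta\tr E_N)+O(|\zeta|^2)+o(1),
\]
with a uniform constant in the $O$ term. So $v$ is harmonic near $0$, and Proposition~\ref{prop:edge} gives $v(\zeta)=(\kappa-1)\re\zeta+O(|\zeta|^2)$. Comparing linear terms in (R4), and applying Jensen's formula, we obtain
\begin{equation}\label{eq:moment}
\int\re\frac1\eta\,\nu(d\eta)=1-\kappa,\qquad\nu\{|\eta|\le R\}\le\Psi(eR).
\end{equation}

Put $\beta=2\mu_*/(1-\mu_*)$, which is positive because $\kappa\ne1$. Summing the row bounds gives $\limsup\|E_N\|\le\beta$. With \eqref{eq:C}, this shows that $\nu$ has no mass in $\{\re\eta>0,\ |\eta|<1/\beta\}$. Let $O_\delta=\{\eta\neq0:\re(1/\eta)>\delta\}$. By \eqref{eq:moment},
\[
1-\kappa\le\beta\,\nu(O_\delta)+\int\min\big(\delta,|\eta|^{-1}\big)\,\nu(d\eta)
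\le\beta\,\nu(O_\delta)+\int_{1/\delta}^\infty\frac{\Psi(eR)}{R^2}\,dR .
\]
Choose $\delta$, depending only on $\kappa$ and $\mu_*$, so that the last integral is at most $(1-\kappa)/2$. Then $\nu(O_\delta)\ge(1-\kappa)/(2\beta)$.

The set $O_\delta$ is open in $\Omega$, and $\Delta v_N/2\pi\to\nu$ vaguely on $\Omega$. Along the chosen subsequence, therefore,
\[
\liminf\frac{\#\{z\in\spec A_N:\re z>1+\delta\}}{d_N}\ge\nu(O_\delta)\ge\frac{(1-\kappa)(1-\mu_*)}{4\mu_*}.
\]
The initial subsequence was arbitrary, so the bound holds for the full sequence.
\end{proof}

\end{document}
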